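# Sharp limits on the advantage of nonlinear integration in wide random networks with polynomial gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network can apply its nonlinearity before adding incoming signals (*nonlinear summation*) or afterwards (*nonlinear integration*). Nicoletti and Busiello found numerically that integration usually transmits more information through a random multiscale network. We determine how large this advantage can be in their model. We assume a slow Gaussian input, tanh activations without biases, Gaussian weights between units, and well-conditioned dynamics within units. The mean advantage is maximized over both couplings, with the output coupling at most polynomial in the processing width $n$. For fast processing and fixed input and output dimensions $d$ and $k$, the maximum is $\frac12\min(d,k)\log n+O(1)$, with exactly two exceptions. A scalar input gives $\frac34\log n+O(1)$. The case $d=k=2$ gives $\log n+\log\log n+O(1)$, because the output of summation follows a planar Brownian path. For slow processing the leading coefficient is always $\frac12\min(d,k)$. For fast processing with $d\to\infty$ and $k$ fixed, we obtain the additive constant and the relation between sizes and couplings needed to attain it.

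## I. Introduction

Neurons, signaling pathways and artificial networks all pool many signals through responses that saturate. Mutual information measures how much of a stimulus survives this pooling [1]. The answer can depend on where the saturation acts. Rate models of random neural networks saturate each signal before the sum [2], whereas reservoir computers usually saturate the sum itself [3].

Nicoletti and Busiello [4] compared these two choices in a chain of three stochastic units with random weights. Building on their theory of information propagation across timescales [5], they derived the stationary laws for fast and slow processing and estimated the information by sampling. Integration performed better over most of the parameters they explored. They also observed bimodal outputs, and an optimal processing size that falls as the input grows. Their comparison is numerical, and it leaves open how much the advantage can be increased by tuning the network.

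Several related problems are well understood. Entropy formulas are available for random networks whose layers grow in proportion at fixed couplings [6]. Random projections of high-dimensional data are nearly Gaussian [7], also in relative entropy, although the general bounds deteriorate as the noise vanishes [8]. Infinitely wide networks of step functions generate Brownian and other fractal fields [9, 10], and the dimensions of random images can be estimated through energy integrals [11, 12]. We use the last three ideas. Our problem, however, requires entropies up to an additive constant at finite width, while both the steepness of the responses and the output resolution diverge.

Here we prove matching upper and lower bounds on the mean advantage of integration, for well-conditioned units and polynomially bounded output coupling. To our knowledge, these are the first such bounds. They cover every fixed output dimension, while the computations in [4] concern a scalar output. The proofs are in the Supplemental Material (SM).

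## II. Results

### A. Random multiscale system

The input, processing and output units have sizes $M_I=d$, $M_P=n$ and $M_O=k$. We put $r=\min(d,k)$ and use natural logarithms. The model of [4] is

$$\tau_\mu\dot x_\mu=-A_\mu x_\mu+g_{\mu\nu}\phi_{\mu\nu}(x_\nu)+\sqrt{2\tau_\mu D_\mu}\,\xi_\mu ,$$

where the $\xi_\mu$ are white noises and the drive is present only for $(\mu,\nu)=(P,I)$ and $(O,P)$. Both links use the same scheme, either

$$\phi^{\rm ns}_{\mu\nu}(x)=M_\nu^{-1}A_{\mu\nu}\tanh x\qquad\text{or}\qquad \phi^{\rm int}_{\mu\nu}(x)=\tanh\!\big(M_\nu^{-1}A_{\mu\nu}x\big).$$

Let $\Sigma_\mu$ solve $A_\mu\Sigma_\mu+\Sigma_\mu A_\mu^T=2D_\mu$. We take the slow-input stationary laws derived in [4] as the definition of the channel. The input is $X\sim\mathcal N(0,\Sigma_I)$, and given $X$,

$$x_P\sim\mathcal N\big(g_{PI}A_P^{-1}\phi_{PI}(X),\,\Sigma_P\big).$$

For fast processing ($\tau_P\ll\tau_O$) and slow processing ($\tau_P\gg\tau_O$), the output $Y=A_Ox_O$ is respectively

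$$Y^{\rm fp}=g_{OP}\,\mathbb E[\phi_{OP}(x_P)\mid X]+Z,\qquad Y^{\rm sp}=g_{OP}\,\phi_{OP}(x_P)+Z. \tag{1}$$

The noise $Z\sim\mathcal N(0,A_O\Sigma_OA_O^T)$ is independent of the rest, and the weights are held fixed in Eq. (1).

All results use the following assumptions.

* **(A1)** The entries of $A_{PI}$ and $A_{OP}$ are independent centered Gaussians with fixed variances $\sigma_{PI}^2,\sigma_{OP}^2>0$.
* **(A2)** The matrices $A_\mu$ are deterministic and stable. Their singular values, and the eigenvalues of the $\Sigma_\mu$, lie in a fixed interval $[1/K,K]$.
* **(A3)** The coupling $g_{PI}>0$ is arbitrary, and $0<g_{OP}\le n^p$ for a fixed $p\ge1$.

Our estimates are uniform over the matrices allowed by (A2). The random intra-unit matrices of [4] satisfy (A2) with probability tending to one as the unit grows (SM, Sec. SI).

Write $I^{\rm int}$ and $I^{\rm ns}$ for $I(X;Y)$ at fixed weights. The *advantage* is $\mathbb E[I^{\rm int}-I^{\rm ns}]$, averaged over the weights, with the same couplings in both schemes. Its supremum over the couplings in (A3) is denoted by $\Delta^{\rm fp}$ or $\Delta^{\rm sp}$.

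### B. Largest advantage with a fast processing unit

**Theorem 1.** *Assume (A1)–(A3) and fix $d$ and $k$. As $n\to\infty$,*

$$\Delta^{\rm fp}=O(1)+\begin{cases}\frac34\log n, & d=1,\\[2pt] \log n+\log\log n, & d=k=2,\\[2pt] \frac12\min(d,k)\log n, & \text{otherwise.}\end{cases}$$

*These values are attained, up to $O(1)$, with $g_{PI}$ of order $n^{1/2}$. One can take $g_{OP}$ of order $n^{3/4}$ in the first two cases and of order $n^{1/2}$ in the third.*

The generic term comes from a difference in amplitude. A randomly weighted average of $n$ saturated signals has size $n^{-1/2}$. Integration can make up for this through a large $g_{PI}$, because it averages before it saturates. It then gains a factor $\sqrt n$ along each of the $r$ directions that carry information.

The exceptions are geometric. When $g_{PI}$ is of order $\sqrt n$, almost every term in the output sum of the summation network is a sign. The output therefore depends mainly on the direction of $\tanh X$.

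For $d=1$ there are only two directions. All further information comes from about $\sqrt n$ unsaturated nodes, whose contribution has size $n^{1/4}/n=n^{-3/4}$.

For $d=2$ the signs flip one at a time as the direction rotates, so the output performs a random walk. A planar walk revisits each resolved cell a logarithmic number of times. This costs summation an additional $\log\log n$ when $k=2$.

The upper bound shows that no other dimensions or admissible couplings cause a larger loss. The same estimates also show that the ordering of the two schemes can reverse.

**Corollary.** *Assume (A1) and (A2), fix $d$ and $k$, and let processing be fast. There are couplings, with $g_{PI}$ of order $n^{3/5}$ and $g_{OP}=n$, for which $\mathbb EI^{\rm int}=O(1)$ and $\mathbb EI^{\rm ns}\ge\frac15\log n-O(1)$.*

This holds for every fixed $\sigma_{OP}>0$. The superiority of integration observed in [4] at small $\sigma_{OP}$ therefore does not extend to all widths and couplings.

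### C. Largest advantage with a slow processing unit

**Theorem 2.** *Assume (A1)–(A3) and fix $d$ and $k$. As $n\to\infty$,*

$$\Delta^{\rm sp}=\big(\tfrac12\min(d,k)+o(1)\big)\log n .$$

The coefficient $\frac34$ is thus absent for slow processing. The fluctuations of a slow unit reach the output, and they hide the fine scales on which the extra advantage arises.

### D. Exact constant, optimal sizes and output bistability

For a standard normal variable $N$, define

$$\Phi(\alpha)=2\,\mathbb E\log\cosh(\alpha N)-\log\alpha,\qquad \alpha>0 .$$

This function is strictly convex and diverges at both ends. Let $\alpha_*$ be its minimizer and $c_*=\Phi(\alpha_*)$. Numerically, $\alpha_*\approx0.87$ and $c_*\approx0.735$, or about $1.06$ bits. Minimizing $\Phi$ is the classical problem of matching a sigmoid to a Gaussian signal [13, 14]. Also put

$$\omega^2=\frac{\operatorname{tr}\Sigma_I}{d}\cdot\frac{\|A_P^{-1}\|_F^2}{n}.$$

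**Theorem 3.** *Assume (A1)–(A3), fix $k$, and let $d\to\infty$ at any rate as $n\to\infty$. Then*

$$\Delta^{\rm fp}=k\Big[\frac12\log\frac{n}{\sigma_{OP}^2}-c_*\Big]+o(1).$$

*Every sequence of admissible couplings with advantage $\Delta^{\rm fp}-o(1)$ satisfies*

$$\frac{g_{PI}\,\sigma_{PI}\,\sigma_{OP}\,\omega}{\sqrt{M_IM_P}}\longrightarrow\alpha_* . \tag{2}$$

*Along such a sequence, the weight-averaged law of each component of $Y/g_{OP}$ under integration converges weakly to that of $\tanh(\alpha_*N)$, whose density is bimodal.*

Equation (2) fixes the product $M_IM_P$ in terms of the input coupling. This is consistent with the decrease of the optimal processing size reported in [4]. The maximal advantage itself is asymptotically independent of the internal dynamics of all three units.

## III. Discussion

Under (A1)–(A3), tuning the couplings can raise the mean advantage of integration only logarithmically in the width. In most dimensions the largest advantage is accounted for, up to a constant, by the factor $\sqrt n$ that summation loses in averaging. With fast processing, geometry adds a divergent term only for a scalar input, or for a planar input read by a planar output.

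The theorems are asymptotic, and they do not give numerical error bounds at the sizes simulated in [4]. For slow processing we have determined only the leading order. We have not treated trained weights, biases, superpolynomial output couplings, or units that approach the edge of stability as they grow. Activations with algebraic tails would also be worth studying, since the exponent $\frac34$ relies on rapid saturation.

---

# Supplemental Material

## SI. Reduced model and entropy inequalities

Throughout, $n$ is large. The positive constants $c,C$ may depend on $k,p,K,\sigma_{PI},\sigma_{OP}$. In Secs. SII–SIV they may also depend on $d$. Entropies, informations and brackets $\langle\cdot\rangle$ are evaluated at fixed weights, while $\mathbb E$ averages over all randomness. A tilde denotes an independent copy of the input sent through the same weights. We write $\log_+=\max(\log,0)$.

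### A. Reduced variables

Write $A_{PI}=\sigma_{PI}B$ and $A_{OP}=\sigma_{OP}a$, where $B$ and $a$ have standard normal entries. Put $R=A_P^{-1}$. The rows of $a$, $B$ and $RB$ are $a_i$, $B_j$ and $b_j$. Define

$$g=g_{OP},\quad \varepsilon=\frac{\sigma_{OP}}{\sqrt n},\quad \kappa=\frac{\sigma_{PI}}{\sqrt d},\quad \lambda=g_{PI}\kappa,\quad G=g\varepsilon,\quad s=\lambda\varepsilon .$$

Note that $gs=G\lambda$. Let $x=X/\sqrt d$ and $t=\tanh(X)/\sqrt d$, so that $|t|\le1$. The density of $t$ is at most $(C\sqrt d)^d$, with $C$ independent of $d$, because $e^{-y^2/2K}\cosh^2y$ is bounded.

Set $F(y,v)=\mathbb E\tanh(y+\sqrt vN)$. For fast processing, Eq. (1) becomes

$$\begin{aligned}
\text{ns:}\quad &Y=G\,a\,u(t)+Z, & u_j(t)&=n^{-1/2}F(\lambda\, b_j\!\cdot t,\ \Sigma_P^{jj}),\\
\text{int:}\quad &Y_i=gF(sW_i,v_i)+Z_i, & W&=a\,w(x),\quad w(x)=\frac{R\tanh(\kappa Bx)}{\kappa\sqrt n}.
\end{aligned}$$

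Here $v_i=\varepsilon^2a_i^T\Sigma_Pa_i/n$. We have $\mathbb Ev_i\le K\varepsilon^2$, $|u|\le1$ and $\mathbb E|W|^2\le C$.

As a function of $y$, $F$ is odd, increasing and 1-Lipschitz. It satisfies

$$e^{-2\sqrt v}\operatorname{sech}^2y\le F'\le4e^{2v-2|y|},\qquad |F''|,|F'''|\le4F',\qquad |F-\operatorname{sign}y|\le2e^{2v-2|y|}. \tag{S1}$$

The lower bound follows from Jensen's inequality, since $\log\operatorname{sech}^2$ is 2-Lipschitz. The others follow from $\operatorname{sech}^2y\le4e^{-2y}$ and $|\tanh''|,|\tanh'''|\le4\tanh'$.

Each $b_j$ is an isotropic Gaussian vector with coordinate variance at least $K^{-2}$. Integrating the square of the last bound in (S1) therefore gives, uniformly in $d$,

$$\mathbb E\Big[\,\big|u(t)-n^{-1/2}\operatorname{sign}(RBt)\big|^2\ \Big|\ t\Big]\le\frac{C}{\lambda|t|}. \tag{S2}$$

*Remark on (A2).* In [4], $A_\mu$ has unit diagonal and independent Gaussian off-diagonal entries of variance $\sigma^2/M_\mu$, with $\sigma<1$. For a standard Gaussian $M\times M$ matrix $T$ and fixed $m$, one has $\limsup\|(T/\sqrt M)^m\|\le m+1$ almost surely [15]. Removing the diagonal changes $T/\sqrt M$ by $o(1)$ in norm. Choose $m$ with $(m+1)\sigma^m<1$. With probability tending to one, the powers of $A_\mu-1$ then decay geometrically, and $\|e^{-\tau A_\mu}\|\le Ce^{-c\tau}$. This gives (A2) when the diffusion coefficients are bounded above and below.

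### B. Entropy inequalities

For $V\in\mathbb R^k$ of finite variance and independent of $Z$, put $\mathcal I(V)=I(V;V+Z)=h(V+Z)-h(Z)$. Discarding outputs gives

$$\mathcal I(\gamma V)\ge r\log\gamma+h(V_1,\dots,V_r)-C\qquad(\gamma>0). \tag{S3}$$

Parts (c) and (d) below are versions of standard pairwise and energy estimates [11, 12, 16].

**Lemma 1.**

(a) $\mathcal I(V)\le\frac k2\log(1+\langle|V|^2\rangle)+C$. Moreover, $\mathcal I(\gamma V)\le\mathcal I(V)+k\log\gamma$ for $\gamma\ge1$.

(b) For every random vector $Q\in\mathbb R^k$, $\ \mathcal I(V)\le I(V;Q)+C+C\langle\log(1+|V-Q|)\rangle$.

(c) $\mathcal I(V)\le C-\langle\log\mathbb P(|\tilde V-V|\le1\mid V)\rangle$, with the probability taken at fixed weights.

(d) $\mathbb E\,\mathcal I(Gau)\ge-\log\mathbb E(1+G^2|u-\tilde u|^2)^{-k/2}-C$.

(e) Let $\xi\in\mathbb R^r$ have density and variance at most $C$. Let $f:\mathbb R^r\to\mathbb R^r$ be smooth, and almost surely injective on the ball of radius $\rho(\xi)\in(0,1]$ about $\xi$. If the averages below are finite, then

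$$h(f(\xi))\ge\langle\log|\det Df(\xi)|\rangle-C\langle\log(1/\rho)\rangle-C .$$

*Proof.* (a) The first bound is the Gaussian maximum-entropy bound. The second follows from $h(V+Z/\gamma)\le h(V+Z)$.

(b) Take $Z$ independent of $(V,Q)$. Then $\mathcal I(V)\le I(V;Q)+h(V-Q+Z)-h(Z)$. Bound the middle term by the cross-entropy against a density proportional to $(1+|y|)^{-k-1}$.

(c) The density of $V+Z$, evaluated at the realized point, is at least $c\,e^{-C|Z|^2}\,\mathbb P(|\tilde V-V|\le1\mid V)$.

(d) If $P$ is that density, then $h(P)\ge-\log\int P^2$ and $\int P^2\le C\langle e^{-c|V-\tilde V|^2}\rangle$. Apply Jensen's inequality over the weights and integrate over $a$.

(e) Let $\ell\ge0$ be the least integer with $\sqrt r\,2^{-\ell}<\rho$. Let $Q$ be the dyadic cube of side $2^{-\ell}$ that contains $\xi$. Since $f$ is injective on $Q$,

$$h(f(\xi))\ge h(f(\xi)\mid Q)=h(\xi)-H(Q)+\langle\log|\det Df|\rangle .$$

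Finally, $h(\xi)\ge-C$ and $H(Q)\le H(\ell)+H(\lfloor\xi\rfloor)+r\langle\ell\rangle\log2\le C(1+\langle\ell\rangle)$. ∎

## SII. Nonlinear integration

Fix $d$. Let $J=(\partial W_i/\partial x_l)_{i,l\le r}$, and define

$$\Lambda=1+\sup_{|y-x|\le1}\big(\|DW(y)\|+\|D^2W(y)\|\big),\qquad \beta=\min(1,|W_1|,\dots,|W_k|).$$

**Lemma 2.** The quantities $\mathbb E\Lambda^2$, $\mathbb E\log(1/\beta)$ and $\mathbb E\big|\log|\det J|\big|$ are at most $C$.

*Proof.* All derivatives of $\tanh$ are bounded. Each derivative of $W$ of fixed order therefore has second moment at most $C$, uniformly in the point and in $n$. The Sobolev embedding on a unit ball gives $\mathbb E\Lambda^2\le C$.

Given $(x,B)$, each $W_i$ has the law of $|w|N$. By concavity,

$$\log|w|^2\ge n^{-1}\sum_j\log\tanh^2(\kappa B_j\!\cdot x)-C .$$

The right side has a finite mean that does not depend on $n$. This proves the bound on $\beta$.

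Given $(x,B)$, the matrix $J$ has the law of a standard Gaussian $r\times r$ matrix multiplied by $\Gamma^{1/2}$, where

$$\Gamma\succeq K^{-2}n^{-1}\sum_jT_j,\qquad T_j=\operatorname{sech}^4(\kappa B_j\!\cdot x)\,\bar B_j\bar B_j^T,$$

and $\bar B_j$ consists of the first $r$ coordinates of $B_j$. The mean of all the $T_j$ is the average of their means over subsets of size $r$. Concavity of $\log\det$ and exchangeability give

$$\mathbb E\log\det\Gamma\ge\mathbb E\log\det(T_1+\dots+T_r)-C .$$

The last determinant equals $\det(\bar B_1,\dots,\bar B_r)^2\prod_{j\le r}\operatorname{sech}^4(\kappa B_j\cdot x)$, and its logarithm is integrable. Thus $\mathbb E\log|\det J|\ge-C$. The bound $|\det J|\le\Lambda^r$ controls the positive part. ∎

**Lemma 3.** For either timescale ordering, all couplings, and every integer $m\ge0$,

$$\mathbb EI^{\rm int}\le r\log_+\!\big(g\min(s,s^{-m})\big)+C_m . \tag{S4}$$

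For slow processing, in addition,

$$\mathbb EI^{\rm int}\le r\log_+\lambda+C . \tag{S5}$$

For fast processing with $s=1$,

$$\mathbb EI^{\rm int}\ge r\log g-C. \tag{S6}$$

The bound (S6) also holds for slow processing when $s=G=1$.

*Proof.* Consider functions satisfying $|f_i'(y)|\le L\max(1,|y|^{-m-1})$. We first show that

$$\mathcal I\big(f_1(W_1),\dots,f_k(W_k)\big)\le r\log_+L+\Xi,\qquad \mathbb E\,\Xi\le C_m, \tag{S7}$$

where $\Xi$ depends on the weights and on $m$, but not on $f$ or $L$. Put

$$\rho=\frac{(\beta/2)^{m+1}}{\Lambda\max(L,1)} .$$

If $|\tilde x-x|\le\rho$, then $|\tilde W-W|\le\Lambda\rho\le\beta/2$. Between $W_i$ and $\tilde W_i$ we therefore have $|f_i'|\le L(2/\beta)^{m+1}$, and hence $|f(\tilde W)-f(W)|\le1$. Given $x$, the event $|\tilde x-x|\le\rho$ has probability at least $c\rho^de^{-C|x|^2}$. Lemmas 1(c) and 2 now give (S7) with $d$ in place of $r$. If $k<d$ and $L>1$, apply this result to $f/L$ and then use Lemma 1(a).

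For fast processing, take $f_i(y)=gF(sy,v_i)$. By (S1), we may use

$$L=C_m\,e^{2\max_iv_i}\,g\min(s,s^{-m}),$$

which proves (S4).

For slow processing, $Y_i=g\tanh(sW_i+\zeta_i)+Z_i$. The vector $\zeta$ is centered Gaussian, independent of $X$, with covariance $\varepsilon^2a\Sigma_Pa^T/n$. Thus $I(X;Y)\le I(X;Y\mid\zeta)$. The same argument proves (S4), with $e^{2|\zeta|}$ in place of $e^{2\max_i v_i}$.

Let $a_{\min}$ be the least singular value of $a/\sqrt n$. The subset argument in Lemma 2 gives $\mathbb E\log\det(aa^T/n)\ge-C$. Since $\mathbb E\|a\|^2\le kn$, it follows that $\mathbb E\log_+(1/a_{\min})\le C$. By data processing,

$$I(X;Y)\le I(X;sW+\zeta)\le\mathcal I(C\lambda W/a_{\min}).$$

Applying (S7) to linear functions gives (S5).

For (S6), condition on $x_{r+1},\dots,x_d$. The map from the remaining coordinates to $(W_1,\dots,W_r)$ is injective within distance

$$\rho=\min\big(1,|\det J|/(2\Lambda^r)\big).$$

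Indeed, on that ball its derivative differs from $J$ by at most half the least singular value of $J$. Lemmas 1(e) and 2 give $\mathbb Eh(W_1,\dots,W_r)\ge-C$, since conditioning reduces entropy. Applying $F$ to each coordinate adds $\sum_{i\le r}\mathbb E\log F'(W_i,v_i)$, which is at least $-C$ by (S1). Now use (S3).

Finally, let $s=G=1$. The fast drive $gF(W_i,v_i)$ and the slow drive $g\tanh(W_i+\zeta_i)$ differ by at most $g(|\zeta_i|+\sqrt{v_i})$, which has second moment at most $C$. Lemma 1(b), with $Q=Y^{\rm sp}$, transfers (S6) to slow processing. ∎

## SIII. Nonlinear summation

In this section $d$ is fixed and processing is fast.

### A. Distances in the processing unit

**Lemma 4.** Let $E\subset\mathbb R^d$ be a Borel set of volume $|E|$ in the ball of radius 4. With probability at least $1-Ce^{-cn|E|}$, at least $cn|E|$ of the rows $b_j$ lie in $E$.

*Proof.* Since $RR^T\succeq K^{-2}$, the matrix $RB$ has the law of $K^{-1}B^{(1)}+B^{(2)}$. Here $B^{(1)}$ is standard Gaussian, and $B^{(2)}$ is an independent Gaussian matrix with column covariance at most $K^2$. Outside an event of probability $Ce^{-cn}$ we have $\|B^{(2)}\|_F^2\le Cn$, so half of its rows have norm at most $C$. Given $B^{(2)}$, the corresponding $b_j$ are independent, and each lies in $E$ with probability at least $c|E|$. The Chernoff bound finishes the proof. ∎

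For $d\ge2$ and fixed $t\ne0$ and $\tilde t$, write

$$\tilde t-t=\eta e_1+\delta e_2,\qquad e_1=t/|t|,\quad e_2\perp e_1,\quad |e_2|=1,\quad 0\le\delta\le1 .$$

In the next two applications of Lemma 4, the component of $b$ orthogonal to $e_1$ and $e_2$ is restricted to the unit ball.

First take $-\delta\le b\cdot e_1\le0$ and $2\le b\cdot e_2\le3$. This set has volume at least $c\delta$. On it, $b\cdot t\le0$ and $b\cdot\tilde t\ge\delta$. By (S1), for every $\lambda>0$,

$$|u-\tilde u|^2\ge c\,\delta\min(1,\lambda\delta)^2\quad\text{with probability at least }1-Ce^{-cn\delta}. \tag{S8}$$

Next suppose $\lambda\ge1$ and $\delta<1/\lambda$. Take $\lambda|b\cdot e_1|\in[1,2]$, $\eta\,b\cdot e_1\ge0$ and $b\cdot e_2\in[1,2]$. This set has volume at least $c/\lambda$. On it, both arguments of $F$ lie in $[-4,4]$, and they differ by at least $|\eta|+\lambda\delta$. Hence

$$|u-\tilde u|^2\ge c\,\frac{\eta^2+\lambda^2\delta^2}{\lambda}\quad\text{with probability at least }1-Ce^{-cn/\lambda}. \tag{S9}$$

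Finally, for $\lambda<1$ and any $d\ge1$, take $|b|\le2$ and $b\cdot(\tilde t-t)\ge|\tilde t-t|$. This gives

$$|u-\tilde u|^2\ge c\lambda^2|t-\tilde t|^2\quad\text{with probability at least }1-Ce^{-cn}. \tag{S10}$$

### B. Lower bounds on the information

**Lemma 5.** Let $g\le n^p$. For $\lambda<1$,

$$\mathbb EI^{\rm ns}\ge r\log_+(G\lambda)-\log\log n-C . \tag{S11}$$

For $1\le\lambda\le n^{3/5}$ and $d\ge2$,

$$\mathbb EI^{\rm ns}\ge r\log_+G-\mathbf 1_{k=d}\log\big(1+\lambda^{1-d/2}\log n\big)-C . \tag{S12}$$

For $1\le\lambda\le n^{3/5}$ and $d=1$,

$$\mathbb EI^{\rm ns}\ge\log_+(G/\sqrt\lambda)-C . \tag{S13}$$

*Proof.* In polar coordinates on $\mathbb R^d$, one finds for every $\gamma>0$

$$\int_{|z|\le3}(1+\gamma^2|z|^2)^{-k/2}dz\le C\gamma^{-r}\big[\log(2+\gamma)\big]^{\mathbf 1_{k=d}}. \tag{S14}$$

The density of $\tilde t$ is bounded and $G$ is at most polynomial in $n$. Thus (S10), (S14) and Lemma 1(d) give (S11).

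For (S12) we may assume $G\ge1$. Use (S8) for $\delta\ge1/\lambda$. For $\delta<1/\lambda$, use (S9) and substitute $z=\eta e_1+\lambda\delta e_2$. The expectation in Lemma 1(d) is at most

$$C\int_0^1\frac{\delta^{d-2}\,d\delta}{(1+G^2\delta)^{k/2}}+C\lambda^{1-d}\int_{|z|\le3}\frac{dz}{(1+G^2|z|^2/\lambda)^{k/2}}+Ce^{-cn^{2/5}} .$$

The first term is at most $CG^{-r}$ whenever $r<2(d-1)$. This covers $d\ge3$, and $d=2$ with $k=1$. For $d=2$, direct integration gives $CG^{-2}$ if $k\ge3$, and $CG^{-2}\log n$ if $k=2$.

By (S14), the second term is at most $CG^{-r}\lambda^{1-d/2}(\log n)^{\mathbf 1_{k=d}}$. The third is at most $CG^{-r}$. This proves (S12).

For $d=k=1$ the energy estimate would lose $\log\log n$, so we prove (S13) by local inversion. Put $f(t)=\sqrt\lambda\,a_1\cdot u(t)$. Let $\Omega$ be the event that at least $cn/\lambda$ indices satisfy $\lambda b_j\in[1,2]$. By Lemma 4, $\mathbb P(\Omega^c)\le Ce^{-cn^{2/5}}$.

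Given $(t,B)$, the derivative $f'(t)$ is a centered Gaussian with variance

$$\frac\lambda n\sum_j(\lambda b_j)^2F'(\lambda b_jt,\Sigma_P^{jj})^2 .$$

On $\Omega$ this variance is at least $c$. Hence $\mathbb E[\log_+(1/|f'(t)|)\mid\Omega]\le C$.

The density of $\lambda b_j$ is at most $C/\lambda$. By (S1), for $l=1,2,3$ and $y\ne0$,

$$\mathbb Ef^{(l)}(y)^2\le C\int_{\mathbb R}z^{2l}e^{-4|zy|}\,dz\le C|y|^{-2l-1}.$$

Let $\Lambda_1=1+\sup_{|y-t|\le|t|/2}|f''(y)|$. Bounding the supremum by $|f''(t)|+\int|f'''|$ gives $\mathbb E[\Lambda_1\mid t]\le C|t|^{-5/2}$.

The function $f$ is injective within distance $\rho=\min\big(|t|/2,|f'(t)|/(2\Lambda_1)\big)$ of $t$. The preceding bounds give $\mathbb E[\log(1/\rho)\mid\Omega]\le C$. Lemma 1(e) and (S3) therefore yield

$$\mathbb E[I^{\rm ns}\mid\Omega]\ge\log(G/\sqrt\lambda)-C.$$

Since $I^{\rm ns}\ge0$ and $\mathbb P(\Omega^c)\log n\to0$, (S13) follows. ∎

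### C. The two exceptional cases

We use the following result of Spitzer [17]. The expected area within a fixed positive distance of a standard planar Brownian path of duration $T$ is asymptotic to $2\pi T/\log T$ as $T\to\infty$.

**Lemma 6.** Let $\lambda=1/\varepsilon$ and $G=\sqrt\lambda$. If $d=1$, then $\mathbb EI^{\rm ns}\le C$. If $d=k=2$, then

$$\mathbb EI^{\rm ns}\le\log\lambda-\log\log\lambda+C .$$

*Proof.* Put $S(t)=Gn^{-1/2}a\operatorname{sign}(RBt)$, and let $Q=\lfloor S(t)\rfloor$ coordinatewise. By (S2),

$$\mathbb E\big[\,|Gau(t)-S(t)|^2\mid t\,\big]\le C/|t| .$$

Since $\mathbb E\log(1/|t|)\le C$, Lemma 1(b) gives $\mathbb EI^{\rm ns}\le\mathbb EH(Q)+C$. For $d=1$ the variable $Q$ takes at most two values, which proves the first claim.

Let $d=k=2$ and condition on $B$. As the direction of $t$ traverses a half circle, each $\operatorname{sign}(b_j\cdot t)$ changes exactly once. The order and directions of these changes are independent of $a$. After its initial value is subtracted, $S$ therefore takes values among the partial sums of $n$ independent $\mathcal N(0,4G^2n^{-1}\mathbb 1_2)$ vectors. These sums can be realized as points on a Brownian path of duration $4G^2=4\lambda$.

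Every unit square that meets a path lies within distance $\sqrt2$ of it. The other half circle is accounted for by $S(-t)=-S(t)$. The expected number of values of $Q$ is thus at most $C\lambda/\log\lambda$. Jensen's inequality gives the required bound on $\mathbb EH(Q)$. ∎

## SIV. Comparing the two schemes

### A. Fast processing

*Proof of Theorem 1: attainment.* Take $s=1$, so that $\lambda=1/\varepsilon$ and (S6) applies.

With $G=1$, Lemma 1(a) gives $\mathbb EI^{\rm ns}\le C$. The advantage is then at least $r\log(1/\varepsilon)-C=\frac r2\log n-O(1)$.

With $G=\sqrt\lambda$ we have $g=\lambda^{3/2}$, which is admissible for large $n$. For $d=1$, Lemma 6 gives an advantage of at least

$$\tfrac32\log\lambda-C=\tfrac34\log n-O(1).$$

For $d=k=2$, it gives at least

$$3\log\lambda-(\log\lambda-\log\log\lambda)-C=\log n+\log\log n-O(1).$$

*Upper bound.* Four cases cover all admissible couplings.

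1. Let $\lambda>n^{3/5}$. Then $s\ge\sigma_{OP}n^{1/10}$, and (S4) with $m=\lceil10p\rceil$ gives $\mathbb EI^{\rm int}\le C$.

2. Let $\lambda<1$. Since $gs=G\lambda$, Eqs. (S4) and (S11) bound the advantage by $\log\log n+C$.

3. Let $1\le\lambda\le n^{3/5}$ and $d=1$. By (S13) and (S4) with $m=1$, the advantage is at most
$$\log_+\!\big(\varepsilon^{-3/2}\sqrt s\,\min(s,1/s)\big)+C\le\tfrac34\log n+O(1).$$

4. Let $1\le\lambda\le n^{3/5}$ and $d\ge2$. By (S12) and (S4) with $m=0$, the advantage is at most
$$r\log\min(\lambda,1/\varepsilon)+\mathbf 1_{k=d}\log\big(1+\lambda^{1-d/2}\log n\big)+C .$$
This proves the claim for $k\ne d$ and for $k=d=2$. If $k=d\ge3$, the second term is bounded when $\lambda\ge\log^2n$. For smaller $\lambda$, the whole expression is $O(\log\log n)$. ∎

*Proof of the Corollary.* Take $\lambda=n^{3/5}$ and $g=n$. Equation (S4) with $m=10$ gives $\mathbb EI^{\rm int}\le C$. For $d=1$, (S13) gives $\mathbb EI^{\rm ns}\ge\frac15\log n-C$. For $d\ge2$, (S12) gives the larger bound $\frac r2\log n-\log\log n-C$. ∎

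### B. Slow processing

*Proof of Theorem 2.* Take $s=G=1$. The summation drive is $a\tanh(x_P)/\sqrt n$. Its second moment is at most $k$, because $x_P$ is independent of $a$. Lemma 1(a) and data processing give $\mathbb EI^{\rm ns}\le C$. By Lemma 3, $\Delta^{\rm sp}\ge\frac r2\log n-C$.

For the upper bound, fix $m\ge1$. If $s\ge n^{p/m}$, then (S4) gives $\mathbb EI^{\rm int}\le C_m$. Otherwise (S5) gives $\mathbb EI^{\rm int}\le r(\frac12+\frac pm)\log n+C$. Since $I^{\rm ns}\ge0$ and $m$ is arbitrary, the theorem follows. ∎

## SV. Large input dimension

We now prove Theorem 3. Processing is fast, $d\to\infty$ with $n$, and constants do not depend on $d$. Let $N_k$ be a standard Gaussian vector in $\mathbb R^k$, and put $h_0=\frac k2\log(2\pi e)-h(Z)$.

### A. Entropy of a random projection

The next lemma uses the two-copy method of [7, 8]. Its negative-moment hypothesis allows the noise to vanish.

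**Lemma 7.** Let $\psi\in\mathbb R^n$ be a function of $(X,B)$, and let $0\le\theta\to0$. Suppose that $|\psi|\to\omega_0>0$ and $\psi\cdot\tilde\psi\to0$ in probability, and that $\mathbb E(\theta^2+|\psi-\tilde\psi|^2)^{-k}\le C$. Then

$$\liminf\mathbb E\,h(a\psi+\theta N_k)\ge\tfrac k2\log(2\pi e\omega_0^2).$$

*Proof.* Let $P_0$ be the density of $\omega_0N_k$. By Plancherel's theorem and integration over $a$, the vector $a\psi+\theta N_k$ has a square-integrable density $P$ for almost all weights, and

$$\mathbb E\!\int\! P^2=\mathbb E\big[2\pi(2\theta^2+|\psi-\tilde\psi|^2)\big]^{-k/2},\qquad \mathbb E\!\int\! PP_0=\mathbb E\big[2\pi(\omega_0^2+\theta^2+|\psi|^2)\big]^{-k/2}.$$

Both tend to $\int P_0^2$, the first by uniform integrability and the second by bounded convergence. Hence $\mathbb E\|P-P_0\|_2^2\to0$.

On a fixed ball $D$, use

$$P\log P\le P\log P_0+(P-P_0)+(P-P_0)^2/P_0 .$$

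Outside $D$, use $P\log P\le P^2$. It follows that

$$\limsup\mathbb E\int P\log P\le\int_DP_0\log P_0+\int_{D^c}P_0^2 .$$

Let $D$ increase to $\mathbb R^k$. ∎

### B. Nonlinear summation

Recall that $\delta$ is the distance from $\tilde t$ to the line through $0$ and $t$. The part of the unit ball where $\delta\le y$ has volume at most $2(Cy/\sqrt d)^{d-1}$. The density bound for $\tilde t$ therefore gives $\mathbb P(\delta\le y)\le(Cy)^{d-1}$. Thus, for every fixed $l$ and large $d$,

$$\mathbb E\delta^{-l}\le C_l,\qquad \mathbb Ee^{-cn\delta}\le C_ln^{-l}. \tag{S15}$$

Estimate (S8) involves only the two columns $RBe_1$ and $RBe_2$. Applying Lemma 4 in that plane shows that (S8) holds with constants independent of $d$. In particular,

$$|u-\tilde u|^2\ge c\min(\lambda,1)^2\delta^3$$

outside an event of probability at most $C_ln^{-l}$. Lemma 1(d) and (S15) give, for all admissible couplings,

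$$\mathbb EI^{\rm ns}\ge k\log_+\!\big(G\min(\lambda,1)\big)-C. \tag{S16}$$

For $\lambda\ge1$, the same estimates give $\mathbb E(n^{-2p}+|u-\tilde u|^2)^{-k}\le C$.

Suppose now that $\lambda\to\infty$. Since $|\tilde t|\ge\delta$, (S15) gives $\mathbb E|t|^{-1}\le C$. By (S2), $u-n^{-1/2}\operatorname{sign}(RBe_1)\to0$ in mean square. In particular, $|u|\to1$.

The Gaussian Poincaré inequality gives $\mathbb E(t\cdot\tilde t)^2\le K/d$. The angle between $\tilde t$ and $e_2$ therefore tends to zero in probability. As each $b_j$ is isotropic, (S2) also gives $\tilde u-n^{-1/2}\operatorname{sign}(RBe_2)\to0$ in mean square.

Given the inputs, these two sign vectors are independent. Let $\varrho$ be the correlation matrix associated with $RR^T$. Their normalized inner product has second moment

$$n^{-2}\sum_{j,l}\big(\tfrac2\pi\arcsin\varrho_{jl}\big)^2\le n^{-2}\|\varrho\|_F^2\le C/n .$$

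Thus $u\cdot\tilde u\to0$ in probability, and Lemma 7 applies with $\theta=n^{-p}$. For large $n$, the covariance of $Z/G$ dominates $\theta^2\mathbb 1_k$. We conclude that

$$\mathbb EI^{\rm ns}\ge k\log G+h_0-o(1)\qquad\text{if }\lambda\to\infty . \tag{S17}$$

If also $G\to\infty$, then (S17) is an equality up to $o(1)$. This follows from $|u|\le1$ and the Gaussian maximum-entropy bound.

### C. Nonlinear integration

Since $\kappa\to0$ and $|\kappa^{-1}\tanh(\kappa y)-y|\le\kappa^2|y|^3$, we have $w-RBx/\sqrt n\to0$ in mean square.

Given $x$ and $\tilde x$, the product $(RBx)\cdot(RB\tilde x)/n$ has mean $(x\cdot\tilde x)\|R\|_F^2/n$ and variance at most $C|x|^2|\tilde x|^2/n$. The same holds with $\tilde x$ replaced by $x$. Also, $x\cdot\tilde x\to0$ and $|x|^2-\operatorname{tr}\Sigma_I/d\to0$ in mean square. Consequently,

$$|w|-\omega\to0,\qquad w\cdot\tilde w\to0\qquad\text{in probability.}$$

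By (A2), $\omega$ stays in a compact subinterval of $(0,\infty)$.

To check the negative moment, note that $|w-\tilde w|^2\ge K^{-2}n^{-1}\sum_jy_j^2$, where

$$y_j=|B_j\cdot(x-\tilde x)|\,e^{-2\kappa(|B_j\cdot x|+|B_j\cdot\tilde x|)} .$$

Let $m=4k+1$. Averaging over subsets of size $m$, convexity of $y\mapsto y^{-k}$, and the Cauchy–Schwarz inequality give

$$\mathbb E|w-\tilde w|^{-2k}\le C\Big[\mathbb E(\chi_m^2)^{-2k}\;\mathbb E|x-\tilde x|^{-4k}\;\mathbb E\,e^{8k\kappa\sum_{j\le m}(|B_j\cdot x|+|B_j\cdot\tilde x|)}\Big]^{1/2}.$$

The first factor is finite because $m>4k$. The second is bounded because $|x-\tilde x|^2$ dominates a constant multiple of $\chi_d^2/d$. The third is at most $C\,\mathbb Ee^{C\kappa^2(|x|^2+|\tilde x|^2)}$, which is bounded for large $d$.

Lemma 7 with $\theta=0$, applied along subsequences on which $\omega$ converges, now gives

$$\mathbb Eh(W)\ge\tfrac k2\log(2\pi e\omega^2)-o(1). \tag{S18}$$

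Extend $\Phi$ by $\Phi(0)=\Phi(\infty)=+\infty$. We claim that

$$\mathbb EI^{\rm int}-k\log g-h_0\to-k\Phi(\alpha)\qquad\text{if } g\to\infty\text{ and }s\omega\to\alpha\in[0,\infty]. \tag{S19}$$

The left side equals $\mathbb Eh(Y/g)-\frac k2\log(2\pi e)$. A change of variables gives $h(\tanh\alpha N)=\frac12\log(2\pi e)-\Phi(\alpha)$.

For the upper bound, $\mathbb Eh(Y/g)$ is at most the entropy of the weight-averaged law of $Y/g$. Under that law, $W$ is distributed as $|w|N_k$. Moreover, $|F(y,v_i)-\tanh y|\le\sqrt{v_i}\to0$ in probability, uniformly in $y$. Hence $Y/g$ converges weakly, together with its second moment, to $\tanh(\alpha N_k)$. For $\alpha=\infty$ this limit is $\operatorname{sign}N_k$. Lower semicontinuity of relative entropy with respect to a Gaussian proves the upper bound, including at the two singular endpoints.

For the lower bound, let $0<\alpha<\infty$. Removing $Z$ and changing variables gives

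$$\mathbb Eh(Y/g)\ge\mathbb Eh(W)+k\log s+\sum_i\mathbb E\log F'(sW_i,v_i).$$

By (S1), the last sum is at least $-2\sum_i\mathbb E\log\cosh(sW_i)-o(1)$. This lower bound tends to $-2k\,\mathbb E\log\cosh(\alpha N)$, because the $sW_i$ have bounded second moments. Together with (S18), this proves (S19).

### D. Optimal couplings and bistability

*Proof of Theorem 3.* Choose $s\omega=\alpha_*$ and $g=n$. Then $\lambda\to\infty$ and $G\to\infty$. By (S19) and the equality case of (S17), the advantage is $k[\log(1/\varepsilon)-c_*]+o(1)$.

Conversely, consider any admissible sequence whose advantage tends to infinity. Lemma 1(a) and $|F(y,v)|\le\min(1,|y|)$ give

$$\mathbb EI^{\rm int}\le k\log_+\min(g,G\lambda)+C .$$

Thus $g\to\infty$. Comparison with (S16) bounds the advantage by $k\log_+\lambda+C$, so $\lambda\to\infty$ as well.

Along any subsequence on which $s\omega\to\alpha\in[0,\infty]$, Eqs. (S17) and (S19) give

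$$\limsup\Big(\mathbb E[I^{\rm int}-I^{\rm ns}]-k\log(1/\varepsilon)\Big)\le-k\Phi(\alpha).$$

This proves the formula for $\Delta^{\rm fp}$. Since $\Phi$ has a unique minimizer, every asymptotically optimal sequence satisfies $s\omega\to\alpha_*$, which is Eq. (2). The weak convergence of $Y/g$ was shown in the proof of (S19).

Finally, Gaussian integration by parts turns $\Phi'(\alpha_*)=0$ into

$$2\alpha_*^2\,\mathbb E\operatorname{sech}^2(\alpha_*N)=1,$$

so $\alpha_*^2>\frac12$. The density of $\tanh(\alpha_*N)$ at the point $\tanh y$ is proportional to $e^{-y^2/(2\alpha_*^2)}\cosh^2y$. Its logarithmic derivative in $y$ is $2\tanh y-y/\alpha_*^2$. On $y>0$ this function is strictly concave, positive near zero, and eventually negative. The density therefore has exactly one positive mode and, by symmetry, one negative mode. ∎
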